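\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[table]{xcolor}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\Solve}{\mathrm{Solve}}

\title{Tight Regret Bounds for Real-Time Planning\\ in Average-Reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-Time Dynamic Programming (RTDP) plans while it acts, using one Bellman backup per step at the state it occupies. Efroni, Merlis, Ghavamzadeh and Mannor showed that its regret in finite-horizon Markov Decision Processes (MDPs) is bounded independently of the number of steps $T$ and the number of actions $A$. They asked about average-reward MDPs. We prove that no algorithm with this access to the model has such a guarantee there, and we find the exact rate at which it fails. With $S$ states and diameter $D$, the minimax regret for large $A$ and $T$ is
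\[
\Theta\big(SD\,\log^*\min\{A,T\}\big),
\]
where $\log^*$ is the iterated logarithm. The lower bound allows randomization and unlimited memory and computation. The matching planner groups states by the cost of a round trip between them and nests one cutting-plane method inside another. We also give a simple variant of RTDP, with one value table and greedy actions, whose regret is $O(SD\log T)$.
\end{abstract}

\section{Introduction}

An agent that has a model of its environment often lacks the time to solve it before acting. Real-Time Dynamic Programming (RTDP) \citep{barto} interleaves the two tasks. At each step it evaluates the Bellman operator at the current state, updates one value, and plays the maximizing action. Its regret measures the reward lost by planning in this way.

\citet{efroni19} proved that the expected regret of RTDP with $S$ states and horizon $H$ is at most $SH^2$. The bound depends on neither the number of steps $T$ nor the number of actions $A$. It is the basis of their result that model-based reinforcement learning (RL) can dispense with full planning. Their first open question is the extension to average-reward and discounted MDPs.

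The average-reward case has a difficulty of its own. Two regions of the state space may yield almost the same long-run reward and yet be expensive to move between. The agent can refine its plan only in the region it occupies, and even a tiny advantage of the other region eventually matters. So we ask: \emph{Does any planner that is limited to backups at its current state have regret bounded independently of $T$ and $A$ in average-reward MDPs?}

In this work we show that none does, and that the optimal regret grows as the iterated logarithm $\log^*$. Informally, if two regions are known to be tied up to $\epsilon$, the agent can afford to stay in one of them for about $1/\epsilon$ steps. That many backups determine its long-run reward to an accuracy exponentially small in $1/\epsilon$, but they need not determine it exactly. The lengths of successive stays therefore form a tower of exponentials.

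We prove three results (see Table~\ref{tab}). First, the decreasing-value argument of \citet{efroni19}, combined with a search over the optimal average reward, gives regret $O(SD\log T)$ in MDPs of diameter $D$. Second, every planner has regret $\Omega(SD\log^*\min\{A,T\})$ when $A$ and $T$ are large. Third, one planner attains this rate on all MDPs of diameter $D$, up to an additive term that depends only on $S$ and $D$. We know of no earlier bound, upper or lower, that was derived for this problem.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}\hline
Algorithm & Regret\\ \hline\hline
RTDP on blocks of $H$ steps \citep{efroni19} & $O(SH^2+DT/H)$\\ \hline
RL from samples alone, large $T$ \citep{boone} & $\tilde O(\sqrt{DSAT})$\\ \hline
Read every row of the model, then solve it & $O(SAD+S^2D)$\\ \hline
\rowcolor{lightgray} RTDP with gain search (Theorem~\ref{thm:gs}) & $O(SD\log T)$\\ \hline
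\rowcolor{lightgray} Nested planner (Theorem~\ref{thm:upper}) & $20\,SD\,\ell+O(S^3D\log S)$\\ \hline\hline
\rowcolor{lightgray} Lower bound (Theorem~\ref{thm:lower}) & $SD\,\ell/128$\\ \hline
\end{tabular}
\caption{Regret in average-reward MDPs, with $\ell=\log^*\min\{A,T\}$. Gray rows are new. The first row follows directly from the finite-horizon bound and is of order $T^{2/3}$ for the best $H$. The third follows from Lemma~\ref{lem:jump}.}
\label{tab}
\end{table}

\section{Notations and Definitions}

An MDP $\M$ has a set $\mathcal S$ of $S\ge2$ states, actions labeled by $[A]=\{1,\dots,A\}$, rewards $r(s,a)\in[0,1]$ and transition probabilities $p(\cdot\mid s,a)$. The \emph{row} of $(s,a)$ is the pair $(r(s,a),p(\cdot\mid s,a))$. We assume that the diameter is at most $D$: every state can be reached from every other in at most $D$ steps in expectation. For $V\in\R^{\mathcal S}$ define the residuals
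\[
\rho(s,a;V)=r(s,a)+p(\cdot\mid s,a)^\top V-V(s),\qquad \rho(s;V)=\max_a\rho(s,a;V).
\]
There are an optimal gain $g^*\in[0,1]$ and a bias $h^*$ with $\rho(s;h^*)=g^*$ for all $s$ \citep{puterman}. Moreover, $\spn(h^*):=\max h^*-\min h^*\le D$ \citep{regal}.

The agent follows a single trajectory $s_1,a_1,s_2,\dots$. With $r_t=r(s_t,a_t)$, its regret is
\[
\Regret(T)=Tg^*-\E\sum_{t\le T}r_t.
\]
For any fixed $V$ and any stopping rule with $\E\tau<\infty$, optional stopping gives
\begin{equation}\label{eq:tel}
\E\sum_{t\le\tau}\rho(s_t,a_t;V)=\E\sum_{t\le\tau}r_t+\E V(s_{\tau+1})-V(s_1).
\end{equation}
The \emph{gap} of $(s,a)$ is $g^*-\rho(s,a;h^*)\ge0$. The \emph{loss} of a part of the trajectory is the expected sum of its gaps. By \eqref{eq:tel},
\begin{equation}\label{eq:basic}
\Regret(T)\le D+(\text{loss of the first $T$ steps}),\qquad g^*\le\max_s\rho(s;V)\ \text{ for every }V.
\end{equation}

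\begin{definition}[Real-Time Planner]
A real-time planner is a randomized algorithm that knows $S$, $A$ and $D$. At step $t$ it observes $s_t$ and may make one \emph{backup}: it submits any $V\in\R^{\mathcal S}$ and receives the smallest label maximizing $\rho(s_t,a;V)$, together with its row. It then plays any action $a_t$ and observes the row of $(s_t,a_t)$.
\end{definition}

This access is enough to run RTDP, in its finite-horizon form as well. We place no limit on memory or on other computation.

We write $\log^*x$ for the number of times $\log_2$ must be applied to $x$ to reach a value at most $1$. For $C\subseteq\mathcal S$, the box $[0,x]^C$ consists of the vectors with entries in $[0,x]$ on $C$ and zero elsewhere.

\section{Real-Time Dynamic Programming with Average Rewards}

An \emph{RTDP step} with table $V$ and parameter $g$ makes a backup with $V$, plays the returned action, and lowers $V(s_t)$ by $\max\{0,\,g-\rho(s_t;V)\}$. The next lemma adapts the optimism and value-update lemmas of \citet{efroni19} to a continuing trajectory. The proofs for this section are in Appendix~\ref{app:rtdp}.

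\begin{lemma}[Value Update]\label{lem:rtdp}
Suppose RTDP steps with parameter $g$ are made up to a bounded stopping time $\tau$, producing tables $V_1\ge\dots\ge V_{\tau+1}$.
\begin{enumerate}
\item[(i)] If $V_1\ge u$ and $\rho(s_t;u)\ge g$ for all $t\le\tau$, then $V_{\tau+1}\ge u$.
\item[(ii)] If all entries stay in $[-B,0]$, then $\E\sum_{t\le\tau}(g-r_t)\le B+2\,\E\|V_1-V_{\tau+1}\|_1$.
\end{enumerate}
\end{lemma}

If $g\le g^*$, a table that starts at zero never falls below $-D$. Falling below $-D$ thus proves that $g>g^*$. Algorithm~\ref{alg:gs} uses this test to lower an upper bound $\bar g$ on $g^*$.

\begin{algorithm}[ht]
\caption{RTDP with Gain Search}\label{alg:gs}
\begin{algorithmic}
\STATE Initialize $\bar g=1$ and $\epsilon=1$.
\LOOP
\STATE Set $V=0$ and $g=\bar g-\epsilon$.
\STATE Make RTDP steps until $\min V<-D$ or $\lceil36SD/\epsilon\rceil$ steps have been made.
\STATE If $\min V<-D$, set $\bar g=g$ (a \emph{failure}). Otherwise halve $\epsilon$ (a \emph{timeout}).
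\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret Bound of RTDP with Gain Search]\label{thm:gs}
For all $T$, Algorithm~\ref{alg:gs} satisfies $\Regret(T)\le D+43SD\,(8+6\log_2T)$.
\end{theorem}

\section{Lower Bound: No Real-Time Planner Has Bounded Regret}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $S\ge4$ be even, let $D\ge6$ be an integer, and suppose that
\[
\ell:=\log^*\min\{A,T\}\ge2\log^*(SD)+6.
\]
For every real-time planner, even one that knows $T$, there is an MDP with $S$ states, $A$ actions and diameter at most $D$ on which
\[
\Regret(T)\ge SD\,\ell/128 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The MDP consists of $S/2$ identical two-state regions. Moving between regions costs order $D$. Each region has a random sequence of improving actions, where level $k$ raises the gain by order $\epsilon_k=2^{-(k+5)^2}$. An action beyond level $k$ wins a backup only if the submitted vector already encodes the gain of level $k$ very accurately. So, with high probability, the planner uncovers at most one level per step.

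After $t$ steps it therefore cannot exclude that a given region contains an extra action that is better by $\epsilon_{t+1}$. It must revisit each region, with constant probability, before step $2^{t^3}$. There are $\Omega(\ell)$ disjoint intervals of this kind, and each costs $\Omega(SD)$ when no extra action exists. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\section{Upper Bound: Nested Planning Achieves the Minimax Regret}

By \eqref{eq:basic}, $g^*$ is the minimum of the convex function $V\mapsto\max_s\rho(s;V)$. A cutting-plane method needs order $\log T$ evaluations to reach accuracy $1/T$, and each evaluation requires a tour of all states. To do better, we arrange for accurate evaluations to involve only states between which travel is cheap. The proofs for this section are in Appendix~\ref{app:upper}.

\subsection{The Round-Trip Metric}

Let $\M^+$ be $\M$ with an added \emph{jump} from every state to every state, itself included. A jump is deterministic and has reward $-3D$. Since $\spn(h^*)\le D$, the pair $(g^*,h^*)$ is unchanged, and the gap of a jump is at most $5D$. Jumps can be simulated by RTDP.

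\begin{lemma}[Simulating Jumps]\label{lem:jump}
Every planner for $\M^+$ yields a real-time planner for $\M$ whose loss in the first $T$ steps is larger by at most $4S^2D$.
\end{lemma}

We now work in $\M^+$. A pair $(s,a)$ is \emph{known} if it is a jump or a backup has returned it. Let $\hat g\le g^*$ be the optimal gain of the MDP formed by the known pairs. The planner also maintains $\bar g\in[g^*,1]$.

Suppose that $\hat g<\bar g$. A \emph{trip} from $s$ to $u$ is a strategy that starts at $s$, uses only known pairs, and stops at $u$ after finite expected time. Its cost is $\E\sum_t(\bar g-r_t)$. Let $c(s,u)$ be the infimum of these costs, and set
\[
d(s,u)=c(s,u)+c(u,s).
\]

\begin{lemma}[Round Trips]\label{lem:metric}
Suppose that $\hat g<\bar g$.
\begin{enumerate}
\item[(i)] $d$ is a metric with $d(s,u)\ge\bar g-\hat g$ for $s\ne u$. It does not increase when $\bar g$ decreases or more pairs become known.
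\item[(ii)] There are trips from $s$ to $u$ and back with total loss at most $2d(s,u)$.
\item[(iii)] There is $V^\circ\in[-4D,4D]^{\mathcal S}$ such that every known pair satisfies
\[
\rho(s,a;V^\circ)+S^{-2}\sum_up(u\mid s,a)\,d(s,u)<\bar g .
\]
\end{enumerate}
\end{lemma}

Part (iii) says that the relative value of two states is needed only up to a fixed fraction of the cost of traveling between them. High accuracy is thus needed only where it is cheap to obtain.

\subsection{Nested Cutting Planes}

Define the scales
\[
m_1=32S,\qquad m_{i+1}=2^{m_i},\qquad \theta_i=D\,m_i^{-7},\qquad \eta_i=D\,m_i^{-14},
\]
and let $L$ be the least $i\ge1$ with $m_i\ge A$. For $i\in[L]$, let $\Pa_i$ be the partition of $\mathcal S$ into the connected components of the graph with edges $\{d\le\theta_i\}$. The \emph{children} of $C\in\Pa_i$ are the parts of $\Pa_{i+1}$ inside $C$. Let $\lambda_i(s,a)$ be the probability that $(s,a)$ leaves the part of $\Pa_i$ containing $s$. Define the margins
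\[
b_i(s,a)=\sum_{j=i+1}^L\eta_j\lambda_j(s,a),\qquad 0\le i\le L .
\]

A set $C$ is given a vector $U$, and may lower its own entries but change no others. We call $v$ \emph{certified} for $(C,U)$ if some $V\le U$ that equals $U$ outside $C$ has $\rho(s;V)\le v$ for all $s\in C$. Lowering values in one set cannot raise residuals in another, so disjoint sets can work independently. To state how small $v$ must be, define for $C\in\Pa_i$
\begin{align*}
Y_i(C,v)=\big\{U:\ &\text{some }W\in U-[0,D/2]^C\text{ satisfies }\rho(s,a;W)+b_i(s,a)<v\\
&\text{for all known }(s,a)\text{ with }s\in C\big\}.
\end{align*}
This set is convex. It shrinks when $v$ decreases or more pairs become known, and it depends on the partitions only inside $C$.

\begin{algorithm}[ht]
\caption{$\Solve(C,i,U)$ for $C\in\Pa_i$. The partitions stay fixed during the call.}\label{alg:solve}
\begin{algorithmic}
\IF{$C=\{s\}$}
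\STATE Back up $U$ at $s$ and return $\rho(s;U)$.
\ELSIF{$i=L$}
\REPEAT
\STATE Choose $W\in U-[0,D/2]^C$ minimizing $\max\{\rho(s,a;W):(s,a)\text{ known},\ s\in C\}$.
\STATE Back up $W$ at every $s\in C$.
\UNTIL{these backups return no new pair}
\STATE Return $\max_{s\in C}\rho(s;W)$.
\ELSE
\STATE Set $X=U-[0,D]^C$.
\FOR{$k=1,\dots,m_i^2$, while $X$ has positive $|C|$-dimensional volume}
\STATE Let $V_k$ be the centroid of $X$. Call $\Solve(C',i+1,V_k)$ for every child $C'$.
\STATE Let $v_k$ be the largest result, attained by $C_k$. Set $X=X\cap Y_{i+1}(C_k,v_k)$.
\ENDFOR
\STATE Return $\min_kv_k$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness and Cost of Solve]\label{lem:solve}
Suppose that $\Solve(C,i,U)$ returns $v$.
\begin{enumerate}
\item[(i)] The value $v$ is certified for $(C,U)$, and $U\notin Y_i(C,v)$ when the call ends.
\item[(ii)] A call with $i=1$ can be carried out from any state, with at most one backup per step and loss at most $10D$.
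\end{enumerate}
\end{lemma}

The loss in part (ii) does not depend on the number of levels.

\subsection{Regret Analysis}

The planner chooses the top-level vector $U$ from the convex set
\begin{equation}\label{eq:Q}
Q=\big\{W\in[-4D,4D]^{\mathcal S}:\ \rho(s,a;W)+\eta_1\lambda_1(s,a)\le\bar g\text{ for all known }(s,a)\big\}+[0,\eta_1/2]^{\mathcal S}.
\end{equation}

\begin{algorithm}[ht]
\caption{Nested Planner}\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize $\bar g=1$.
\FOR{each round}
\STATE Follow a policy that is greedy for the optimal bias of the known MDP, for $\lceil D/(\bar g-\hat g)\rceil$ steps. If $\hat g=\bar g$, follow it forever.\label{line:exploit}
\STATE Compute $d$, the partitions $\Pa_1,\dots,\Pa_L$ and the set $Q$.
\IF{this is the first round, or $\Pa_1$ has changed, or $U\notin Q$}
\STATE \emph{Recenter}: let $U$ be the centroid of $Q$, and mark every $C\in\Pa_1$.
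\ELSE
\STATE Mark every $C\in\Pa_1$ inside which some $\Pa_i$ has changed since the previous round.
\ENDIF
\STATE Set $v_C=\Solve(C,1,U)$ for every marked $C$. The other parts keep their values.
\STATE Set $\bar g=\min\{\bar g,\ \max_{C\in\Pa_1}v_C\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Progress]\label{lem:progress}
Algorithm~\ref{alg:main} maintains $\bar g\ge g^*$ and recenters $O(S^2\log S)$ times. Every round that starts with $\hat g<\bar g$ marks at least one part.
\end{lemma}

\begin{theorem}[Regret Bound of the Nested Planner]\label{thm:upper}
On every MDP of diameter at most $D$ and for all $T$, Algorithm~\ref{alg:main}, with jumps simulated as in Lemma~\ref{lem:jump}, satisfies
\[
\Regret(T)\le20\,SD\,\log^*\min\{A,T\}+O(S^3D\log S).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Each round and each marked part costs $O(D)$. Outside the recentering rounds, a mark is caused by two parts of some $\Pa_i$ merging. Each level allows fewer than $S$ merges. Only $\log^*\min\{A,T\}$ levels can change before Line~\ref{line:exploit} lasts $T$ steps.
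\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} match up to a universal constant once $\log^*\min\{A,T\}$ exceeds both $S^2\log S$ and the threshold of Theorem~\ref{thm:lower}. For fixed $S$, they match in $D$, $A$ and $T$ over the whole range of Theorem~\ref{thm:lower}.

\section{Related Work}

\textbf{Real-Time Dynamic Programming}: RTDP \citep{barto} extends the real-time search of \citet{korf}. Charging travel to changes in a monotone table goes back at least to \citet{koenig}. \citet{efroni19} turned this idea into a finite-horizon regret bound, and \citet{efroni20} extended the bound to lookahead policies. \citet{leclere} gives a time-independent bound for a discounted variant. \citet{sturtevant} prove lower bounds on state revisits for a family of real-time search algorithms in goal-directed problems. Theorem~\ref{thm:lower} restricts only the access to the model, and makes no assumption on the update rule.

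\textbf{Average-reward MDPs}: When only samples are observed, the minimax regret is of order $\sqrt T$ \citep{jaksch,boone,zamir}. Those lower bounds rest on sampling noise, which exact backups remove. Searching over the gain while solving a problem with shifted rewards is classical; see \citet{bertsekas}.

\textbf{Switching costs}: \citet{ortner} relates the choice among cycles of an MDP to bandits with switching costs. With noisy rewards, $O(\log\log T)$ switches suffice for near-optimal bandit regret \citep{cesa}. The tower in our bounds is the analogue of that schedule when accuracy improves exponentially with the length of a stay.

\textbf{Oracle complexity}: Hard convex functions that reveal one piece per query are due to \citet{nemirovski}. Hiding the pieces at random to handle randomized algorithms is also standard (e.g., \citealp{woodworth}). Each level of Algorithm~\ref{alg:solve} is the center-of-gravity method \citep{levin,newman}, except the last, which is column generation. Our contribution is to nest these methods along the round-trip metric, with margins that keep the cuts valid.

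\section{Conclusions and Future Work}

The finite-horizon guarantee of RTDP does not extend to average rewards for any planner. The unavoidable extra factor is an iterated logarithm.

Several questions remain. The nested planner stores rows and computes centroids, and we make no claim about its arithmetic cost. We do not know whether a greedy planner with a single table can improve on the $\log T$ of Theorem~\ref{thm:gs}. We also do not know whether the additive term $S^3D\log S$ can be reduced to $SD$. Finally, our results concern a known model and do not address learning with greedy policies under average rewards.

\appendix

\section{Proofs for Real-Time Dynamic Programming}\label{app:rtdp}

\begin{proof}[Proof of Lemma~\ref{lem:rtdp}]
(i) Suppose that $V_t\ge u$ and that the entry at $s_t$ changes. Its new value is
\[
\max_a\{r(s_t,a)+p(\cdot\mid s_t,a)^\top V_t\}-g\ \ge\ u(s_t)+\rho(s_t;u)-g\ \ge\ u(s_t).
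\]
(ii) Let $\delta_t$ be the decrease at step $t$, and let $p_t=p(\cdot\mid s_t,a_t)$. Since $g\le\rho(s_t;V_t)+\delta_t$,
\[
g-r_t\le\delta_t+p_t^\top V_t-V_t(s_t)\le2\delta_t+p_t^\top V_{t+1}-V_t(s_t).
\]
The table $V_{t+1}$ is fixed before $s_{t+1}$ is drawn, so $p_t^\top V_{t+1}$ is the conditional mean of $V_{t+1}(s_{t+1})$. Sum over $t\le\tau$, take expectations, and telescope.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
If $g\le g^*$, Lemma~\ref{lem:rtdp}(i) with $u=h^*-\max h^*$ excludes a failure. Hence $\bar g\ge g^*$ throughout.

Condition on the start of one pass through the loop, and let $\tau$ be its length. Entries stay at or above $-D$ until the last update, which gives a value of at least $-D-1\ge-2D$. Lemma~\ref{lem:rtdp}(ii) and \eqref{eq:tel} yield
\begin{equation}\label{eq:pass}
(g-g^*)\,\E\tau+(\text{loss of the pass})\le2D+4SD+D\le6SD .
\end{equation}
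Since $g^*-g\le\epsilon\le1$, the loss of a pass is at most $6SD+36SD+1\le43SD$.

Let $x=(\bar g-g^*)/\epsilon\ge0$, which is initially at most $1$. A failure replaces $x$ by $x-1$, and a timeout replaces it by $2x$. So the increment of $x$ is $-1+(x+1)\mathbf 1\{\text{timeout}\}$. If $x\ge2$, then \eqref{eq:pass} and Markov's inequality bound the probability of a timeout by $1/(6(x-1))$, and the mean increment is at most $-1/2$. If $x<2$, the increment is at most $-1+3\cdot\mathbf 1\{\text{timeout}\}$.

Let $N$ passes start by step $T$, of which $J$ end in a timeout. Summing the increments gives $0\le1-\E N/2+3\E J$. The $j$-th timeout takes at least $2^j$ steps, so $J\le1+\log_2T$. Thus $\E N\le8+6\log_2T$, and \eqref{eq:basic} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Time Scales}

Let $t_0=4SD\ell$, $t_{i+1}=2^{t_i^3}$, $m=\lceil\ell/2\rceil$ and $K=t_{m-1}$. We first check that
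\begin{equation}\label{eq:tm}
t_m\le\min\{A,T\}.
\end{equation}
Put $z=\max\{SD,\ell\}\ge24$. The hypothesis gives $\ell\ge14$ and $\log^*z+3\le\ell/2$. The numbers $w_i=4t_i^3$ satisfy $w_{i+1}\le2^{w_i}$ and $w_0\le z^8\le2^{2^z}$. Hence $\log^*t_m\le\log^*z+2+m<\ell$, which proves \eqref{eq:tm}.

\subsection{The Instances}

There are $n=S/2$ regions $\{x_j,y_j\}$, and $s_1=x_1$. Every action at $y_j$ has reward $1/2$ and leads to $x_j$. There are two kinds of action at $x_j$.
\begin{itemize}
\item For each $i\ne j$, a \emph{travel action} has reward $0$. It moves to $x_i$ with probability $1/(D-3)$ and otherwise stays at $x_j$.
\item A \emph{cycle action} $(\gamma,q)$ has reward $\frac12+\gamma(1+q)$. It moves to $y_j$ with probability $q$ and otherwise stays at $x_j$. Repeating it gives gain $\frac12+\gamma$.
\end{itemize}
The \emph{default} action is $(0,\frac12)$. With independent $Z_k$ uniform on $[0,1]$, let
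\[
\epsilon_k=2^{-(k+5)^2},\qquad\sigma_k=2^{-k-1},\qquad\gamma_k=\sum_{i\le k}\epsilon_iZ_i .
\]
Note that $\epsilon_{k+1}/\epsilon_k=2^{-2k-11}$, and that $0\le\gamma_i-\gamma_k\le2\epsilon_{k+1}$ for $i\ge k$. The two actions of \emph{level} $k$ are $(\gamma_k,\frac12\pm\sigma_k)$.

At each $x_j$, label $1$ is the default action and labels $2,\dots,n$ are the travel actions. Next come $2K+1$ blocks of $32K$ labels: two blocks for each level $k\in[K]$, and one spare block. They fit, since $n+32K(2K+1)\le97K^2\le t_m\le A$. Draw one \emph{hidden label} uniformly from each block, independently, and use it in all regions. Every label not otherwise specified carries the default action. We define the following MDPs.
\begin{itemize}
\item In $\M_k$, for $k\le K$, the hidden labels of levels $1,\dots,k$ carry the actions of those levels in every region.
\item The MDP $\M^{t,j}$, for $t\le K$ and $j\in[n]$, is $\M_K$ with one change. At $x_j$, the spare hidden label carries $(\gamma_t+3\epsilon_{t+1},\frac12)$.
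\end{itemize}
All rewards lie in $[0,1]$, and all diameters are at most $1+(D-3)+2=D$.

Fix one of these MDPs, and let $\Gamma_j$ be the largest $\gamma$ available in region $j$. Then $g^*\ge\frac12+\max_j\Gamma_j$. Set $u(x_j)=0$ and $u(y_j)=-\Gamma_j$. Every pair in region $j$ has $\rho(s,a;u)\le\frac12+\Gamma_j$, and travel actions have $\rho(s,a;u)=0$. Applying \eqref{eq:tel} to $u$ gives
\begin{align}
\text{in }\M_K:&\quad\Regret(T)+1\ge\tfrac12\,\E[\text{number of travel actions played}],\label{eq:null}\\
\text{in }\M^{t,j}:&\quad\Regret(T)+1\ge\epsilon_{t+1}\,\E[\text{number of steps outside region }j].\label{eq:alt}
\end{align}
The second line uses $\gamma_t+3\epsilon_{t+1}\ge\gamma_K+\epsilon_{t+1}$.

\subsection{One Level per Step}

Couple all runs by using the same instance randomness, the same planner randomness, and the same uniform variable for the transition at each step.

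\begin{lemma}\label{lem:chain}
With probability at least $15/16$, for all $t\le K$ and $j\in[n]$, the first $t$ steps of the runs in $\M_K$ and $\M^{t,j}$ coincide.
\end{lemma}

\begin{proof}
Consider an auxiliary run of $K$ steps whose $k$-th step is executed in $\M_k$. Suppose $s_k=x_i$. If the planner submits $V$, write $v_k=V(y_i)-V(x_i)$. Call the step \emph{lucky} if
\[
|v_k+\gamma_k|\le12\epsilon_{k+1}/\sigma_k ,
\]
or if $a_k$ is the hidden label of the spare block or of a block of level above $k$.

In the auxiliary run, $(s_k,v_k,\gamma_{k-1})$ is independent of $Z_k$. So the first event has probability at most $24\epsilon_{k+1}/(\sigma_k\epsilon_k)\le2^{-k-5}$. The action $a_k$ is independent of the hidden labels in question, so the second event has probability at most $1/(32K)$. Hence some step is lucky with probability at most $1/16$.

Suppose no step is lucky. We show by induction on $k\le t$ that both runs agree with the auxiliary run. All the MDPs agree at the states $y_i$, so let $s_k=x_i$. The residual of a cycle action $(\gamma,q)$ is
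\[
\tfrac12+\tfrac12v_k+\tfrac32\gamma+(q-\tfrac12)(v_k+\gamma).
\]
Consider a label at which $\M_K$ or $\M^{t,j}$ differs from $\M_k$. Its action has $|q-\frac12|\le\sigma_k/2$ and $0\le\gamma-\gamma_k\le3\epsilon_{k+1}$. Its residual exceeds that of the better action of level $k$ by at most
\[
\tfrac92\epsilon_{k+1}+\tfrac{\sigma_k}2\big(|v_k+\gamma_k|+3\epsilon_{k+1}\big)-\sigma_k|v_k+\gamma_k|
\ \le\ 6\epsilon_{k+1}-\tfrac{\sigma_k}2|v_k+\gamma_k|\ <\ 0 .
\]
So the backup does not return this label. Nor is it returned in $\M_k$, where it ties with label $1$. All three MDPs therefore give the same answer, and the planner chooses the same action. The step is not lucky, so this action has the same row in all three.
\end{proof}

\subsection{Every Region Must Be Revisited}

Let $R$ be the supremum of $\Regret(T)$ over the instances above. We may assume $R+1\le SD\ell=t_0/4$, since otherwise the theorem holds.

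Fix $0\le i<m$ and $j\in[n]$, and write $t=t_i\le K$ and $t'=t_{i+1}\le T$. Let $F$ be the event that none of $s_{t+1},\dots,s_{t'}$ lies in region $j$. We have
\[
(t'-t)\,\epsilon_{t+1}=(2^{t^3}-t)\,2^{-(t+6)^2}\ge t\ge t_0.
\]
Averaging \eqref{eq:alt} over the instance shows that $F$ has probability at most $1/4$ in $\M^{t,j}$.

On the event of Lemma~\ref{lem:chain}, the runs in $\M_K$ and $\M^{t,j}$ agree for $t$ steps. They continue to agree until they are next in region $j$, because the two MDPs agree elsewhere. So $F$ has probability at most $5/16$ in $\M_K$.

Thus, in $\M_K$, the planner visits at least $11n/16$ regions in expectation during each of the $m$ intervals. This requires at least $11n/16-1\ge3n/16$ successful travel actions per interval in expectation. Each travel action succeeds with probability $1/(D-3)$, so \eqref{eq:null} gives
\[
R+1\ge\frac12\,(D-3)\,\frac{3n}{16}\,m\ge\frac{3}{256}SD\ell .
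\]
Since $SD\ell>256$, we conclude that $R>SD\ell/128$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Jumps and Round Trips}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
A backup in $\M^+$ is obtained by comparing a backup in $\M$ with the jumps. For each target $z$, keep a table that starts at zero and is never reset. To simulate a step that jumps to $z$, make the requested backup and play any action. Then make RTDP steps with $g=2$ on the table of $z$ until the state is $z$. The simulated planner is not shown these steps.

Let $\tau_z(s)\le D$ be the least expected time to reach $z$ from $s$. Then $u=-2\tau_z$ satisfies $\rho(s;u)\ge2$ for $s\ne z$. By Lemma~\ref{lem:rtdp}(i), the table stays in $[-2D,0]$.

Let $\delta$ be the expected decrease of the table, in $\ell_1$, during this simulation. Apply Lemma~\ref{lem:rtdp}(ii) to truncations and use monotone convergence. The RTDP steps satisfy $\E\sum_t(2-r_t)\le2D+2\delta$. In particular their expected number is finite. Including the first step,
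\[
\E\sum_t(g^*-r_t)\le3D+2\delta.
\]
The simulation has the same endpoints as the jump. By \eqref{eq:tel}, its loss exceeds the gap of the jump by at most $2\delta$.

All tables together decrease by at most $2S^2D$. Finally, gaps are nonnegative, and the first $T$ real steps lie within the simulation of the first $T$ steps of $\M^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
The known MDP is communicating because it contains the jumps. Let $\hat h$ be its optimal bias. By \eqref{eq:tel} with $V=\hat h$, a trip of length $\tau$ that ends where it started costs at least $(\bar g-\hat g)\E\tau$. Hence $c(s,s)=0$, and $d(s,u)\ge\bar g-\hat g$ for $s\ne u$. Jumps give $c\le4D$, and therefore $c\ge-4D$. Concatenating trips gives, for all states $u,z$ and known $(s,a)$,
\begin{equation}\label{eq:concat}
c(u,z)\le c(u,s)+c(s,z),\qquad c(s,z)\le\bar g-r(s,a)+\sum_up(u\mid s,a)\,c(u,z).
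\end{equation}
Part (i) follows; the monotonicity is immediate from the definition of $c$.

For (ii), let $s\ne u$ and choose two trips of total cost at most $2d(s,u)$. By \eqref{eq:tel}, the loss of a trip from $s$ to $u$ is at most its cost plus $h^*(s)-h^*(u)$. The bias terms of the two trips cancel.

For (iii), let $V^z=-c(\cdot,z)$ and $V^\circ=\frac1S\sum_zV^z$. Fix a known pair $(s,a)$ with row $(r,p)$. The second inequality in \eqref{eq:concat} says that $\bar g-\rho(s,a;V^z)\ge0$ for every $z$. For any state $w$, the two inequalities together give
\begin{align*}
c(s,w)&\le\bar g-r+\sum_{u\ne w}p(u)\big(c(u,s)+c(s,w)\big)\\
&=\bar g-\rho(s,a;V^s)+c(s,w)-p(w)\,d(s,w).
\end{align*}
Averaging over $z$, we obtain
\[
\bar g-\rho(s,a;V^\circ)\ge\frac1S\max_wp(w)d(s,w)\ge\frac1{S(S-1)}\sum_wp(w)d(s,w).
\]
If the last sum is positive, this proves the strict inequality. Otherwise $(s,a)$ is a self-loop, and $\rho(s,a;V^\circ)=r\le\hat g<\bar g$.
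\end{proof}

\subsection{The Nested Solver}

We use three facts.

\paragraph{Centroid cuts.} A convex subset of a bounded convex set $X$ of positive volume that does not contain the centroid of $X$ has at most a fraction $1-1/e$ of its volume. This follows from \citet{grunbaum}, since the subset lies on one side of a hyperplane through the centroid. Note that $(1-1/e)^2<1/2$.

\paragraph{Gluing.} If $v_j$ is certified for $(C_j,U)$ and the sets $C_j$ are disjoint, then $\max_jv_j$ is certified for $(\bigcup_jC_j,U)$. To see this, let $V$ be the pointwise minimum of the certificates $V^j$. For $s\in C_j$ we have $V(s)=V^j(s)$ and $V\le V^j$. Hence $\rho(s;V)\le\rho(s;V^j)\le v_j$.

\paragraph{Perturbation.} Let $C\in\Pa_i$. Suppose that $\rho(s,a;W)+b_{i-1}(s,a)<v$ for all known pairs with $s\in C$. Then
\begin{equation}\label{eq:pert}
W-[0,\eta_i]^{\mathcal S}\subseteq Y_i(C,v).
\end{equation}
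Indeed, for $U$ in the left-hand set, let $W'$ equal $W-\eta_i$ on $C$ and $U$ elsewhere. Then $W'\in U-[0,D/2]^C$. For $s\in C$ we have $\rho(s,a;W')\le\rho(s,a;W)+\eta_i\lambda_i(s,a)$. Since $b_{i-1}=\eta_i\lambda_i+b_i$, the vector $W'$ witnesses $U\in Y_i(C,v)$.

\begin{proof}[Proof of Lemma~\ref{lem:solve}(i)]
We use downward induction on $i$ and treat the three branches in turn.

If $C=\{s\}$, then $U$ itself is a certificate. The returned action is now known and has residual $v$ at $U$. Lowering $U(s)$ cannot reduce this residual, so $U\notin Y_i(C,v)$.

If $i=L$, the final $W$ is a certificate. The last iteration returned only known pairs, so $v$ equals the minimum computed in that iteration. Hence $U\notin Y_L(C,v)$.

In the third branch, induction and gluing show that $v_k$ is certified for $(C,V_k)$. Since $V_k\in U-[0,D]^C$, it is also certified for $(C,U)$. By induction, $V_k\notin Y_{i+1}(C_k,v_k)$, so every iteration is a centroid cut. The final set $X$ therefore has volume at most
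\[
2^{-m_i^2/2}D^{|C|}\le2^{-16Sm_i}D^{|C|}<\big(D\,2^{-14m_i}\big)^{|C|}=\eta_{i+1}^{|C|}.
\]
Suppose that $U\in Y_i(C,v)$ at the end, with witness $W$. The cube $W-[0,\eta_{i+1}]^C$ lies in the initial $X$. By \eqref{eq:pert}, it lies in $Y_{i+1}(C',v)$ for every child $C'$. Since $v\le v_k$ and the set of known pairs only grows, the cube survives every cut. This contradicts the volume bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}(ii)]
If $C=\{s\}$, jump to $s$ and make the backup while jumping once more. The loss is at most $10D$.

Otherwise, fix a root state in every part, and fix the trips of Lemma~\ref{lem:metric}(ii) for the metric that defined the partitions. Jump to the root of $C$, at a loss of at most $5D$. Every call on a part with at least two states will begin and end at its root. Its tasks are carried out as follows.
\begin{itemize}
\item To call a child with at least two states, travel to the root of the child, run the call, and travel back.
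\item To make a backup at a state other than the root, travel there and back. Make the backup on the first step of the return trip.
\item To make a backup at the root, make it on the first step of a round trip to another state of the part.
\end{itemize}
Two states in a part of $\Pa_i$ are at distance at most $S\theta_i$. So each of these round trips has loss at most $2S\theta_i$. One iteration on a part $C'$ makes at most $|C'|$ round trips of its own.

A call at level $i$ has at most $m_i^2$ iterations. For $i=L$ this holds because every iteration but the last finds a new pair, and $SA+1\le m_L^2$. Since $m_{j+1}\ge m_j^2$, each part at level $i$ is iterated at most $(m_1\cdots m_i)^2\le m_i^4$ times in total. The loss of all round trips is at most
\[
\sum_im_i^4\cdot S\cdot2S\theta_i=D\sum_i\frac{2S^2}{m_i^3}\le D\sum_i\frac1{m_i}\le D.\qedhere
\]
\end{proof}

\subsection{The Main Loop}

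\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Whenever $\bar g$ is updated, all values $v_C$ are certified with the same $U$. Gluing and \eqref{eq:basic} give $\max_Cv_C\ge g^*$. So $\bar g\ge g^*$ throughout.

\emph{A vector with room for all margins.} Consider a round with $\hat g<\bar g$, before its calls to $\Solve$. States in different parts of $\Pa_j$ are more than $\theta_j$ apart. Therefore
\[
\sum_up(u\mid s,a)\,d(s,u)\ge\max_j\theta_j\lambda_j(s,a)\ge\sum_j2^{-j}\theta_j\lambda_j(s,a).
\]
Let $\kappa=\eta_1/(32D)$. We have $\theta_1/\eta_1=m_1^7\ge2S^2$. For $j\ge2$, the bounds $m_j\ge2^j$ and $m_j\ge m_1^3$ give
\[
\theta_j/\eta_j=m_j^7\ge2^jm_1^{16}\ge2^jS^2/\kappa.
\]
Lemma~\ref{lem:metric}(iii) thus shows that every known pair satisfies
\begin{equation}\label{eq:center}
\rho(s,a;V^\circ)+\eta_1\lambda_1(s,a)+b_1(s,a)/\kappa<\bar g .
\end{equation}

\emph{The number of recenterings.} By \eqref{eq:center}, $Q$ contains the cube $V^\circ+[0,\eta_1/2]^{\mathcal S}$. It is contained in a cube of side $9D$. While $\Pa_1$ is unchanged, $Q$ only shrinks, and each further recentering follows a centroid cut. Such a period has at most $1+2S\log_2(18m_1^{14})=O(S\log S)$ recenterings. By Lemma~\ref{lem:metric}(i), the partitions only become coarser, so there are at most $S$ periods.

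\emph{Some part is marked.} We claim that every $U\in Q$ lies in $Y_1(C,\bar g)$ for every $C\in\Pa_1$. Write $U\in W+[0,\eta_1/2]^{\mathcal S}$ as in \eqref{eq:Q}, and set
\[
W'=(1-\kappa)W+\kappa V^\circ+\tfrac34\eta_1\mathbf 1 .
\]
The residual of a fixed pair is affine in $V$ and is unchanged by adding constants to $V$. So \eqref{eq:Q} and \eqref{eq:center} give $\rho(s,a;W')+b_0(s,a)<\bar g$ for all known pairs. Also $\kappa\|V^\circ-W\|_\infty\le8D\kappa=\eta_1/4$, so $U\in W'-[0,\eta_1]^{\mathcal S}$. The claim follows from \eqref{eq:pert}.

Now suppose that the round marks nothing. Then $U\in Q$. Each $v_C$ was computed with the current $U$ and the current partitions inside $C$. The last update of $\bar g$ ensures that $\bar g\le v_C$ for some $C$. Lemma~\ref{lem:solve}(i) and the monotonicity of $Y_1$ give $U\notin Y_1(C,\bar g)$, which contradicts the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
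Let $\ell=\log^*\min\{A,T\}$. We first bound the loss of Line~\ref{line:exploit}. The jumps imply $\spn(\hat h)\le4D$ and $\bar g-\hat g\le4D$. By \eqref{eq:tel}, applied to $h^*$ and $\hat h$, following the greedy policy for $n$ steps has loss at most $n(\bar g-\hat g)+5D$. So each execution of Line~\ref{line:exploit} has loss at most $10D$, even if it lasts forever.

The sequence of backups and their answers does not depend on the random transitions, so the sequence of rounds is deterministic. Call a round \emph{early} if it starts with $\bar g-\hat g>D/T$. The difference $\bar g-\hat g$ never increases. Hence the first $T$ steps lie within the early rounds and Line~\ref{line:exploit} of the next round.

In an early round, distinct states are more than $D/T$ apart. So $\Pa_i$ consists of singletons whenever $m_i\ge T$. A level $2\le i\le L$ with $m_i<T$ has $m_{i-1}<\min\{A,T\}$, and there are at most $\ell$ such levels. Each allows fewer than $S$ merges of parts.

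In a round that does not recenter, each mark is caused by a separate merge at a level $i\ge2$. So the early rounds that do not recenter make at most $S\ell$ marks. By Lemma~\ref{lem:progress}, there are at most $S\ell$ such rounds. By Lemma~\ref{lem:solve}(ii), their total loss is at most $20SD\ell$.

Each of the $O(S^2\log S)$ recentering rounds has loss at most $10D+10SD$. Add $10D$ for the final execution of Line~\ref{line:exploit}, $4S^2D$ from Lemma~\ref{lem:jump}, and $D$ from \eqref{eq:basic}. This gives the stated bound.
\end{proof}

\end{document}
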